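\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Vopt}{V(\pmb{\pi}^{\mathrm{opt}})}
\newcommand{\PH}{\mathcal{P}_{\mathrm{H}}}
\newcommand{\PM}{\mathcal{P}_{\mathrm{M}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}

\begin{document}

\begin{center}
\textbf{Minimax Sample Sizes for SMARTs with Gaussian Linear Dynamics\\
and Known Innovation Covariance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
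A Sequential Multiple Assignment Randomized Trial (SMART) can be sized to
detect that the optimal treatment regime improves on standard of care by an
amount $\eta$. Rose et al.\ (2019) showed that, in a two-stage normal linear
model of fixed dimension, the asymptotic calculation has the same form as for
a test of a mean. We determine what is attainable when $d$ covariates are
measured at each of a fixed number $T$ of stages. The covariates and outcome
are assumed to follow Gaussian linear models with bounded covariances. The
coefficients and the residual variance of the outcome are unknown, and the
covariance of each covariate innovation is known. For all $d$ and all $\eta$
below a constant, the minimax sample size is of order
\[
\frac{\sqrt d}{\eta^{2}}+\frac{d^{\,1-1/k}}{\eta^{4/k}},
\]
where $k=2^T$ if the covariates may depend on their entire history and $k=2T$
if they are Markov. Thus, at a fixed small effect size, the known one-stage
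order $d^{1/2}$ becomes $d^{3/4}$ with two stages and, without the Markov
assumption, $d^{7/8}$ with three. The lower bound holds for every test and
under adaptive treatment assignment. We also obtain the sharp order when the
outcome is recorded for only a prespecified subset of the subjects.
\end{abstract}

\section{Introduction}
A treatment regime specifies how to treat a patient at each stage of care,
given what has been observed so far \citep{murphy2003,robins2004}. Sequential
Multiple Assignment Randomized Trials \citep[SMARTs;][]{lavori2004,murphy2005}
randomize at every stage and so identify the mean outcome under the best
regime. \citet{rose2019} proposed sizing a SMART so that this mean can be
compared with standard of care at a given power, a criterion they call (POW).
Under normal linear models for a two-stage trial, they showed that the optimal
mean outcome is a function of fifteen scalars, however many covariates there
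are. They deduced a sample size proportional to $\sigma^{*2}/\eta^2$, where
$\eta$ is the effect size and $\sigma^{*2}$ is an asymptotic variance, and
suggested the outcome variance under standard of care as a surrogate for
$\sigma^{*2}$. Their asymptotics hold the number of covariates fixed. We ask
how small a trial can be if the guarantee is to hold for a given number $d$ of
covariates per stage.

For a single stage the answer is known. With Gaussian covariates of known
covariance, the variance explained by a linear model can be estimated from
order $\sqrt d$ observations \citep{dicker2014,verzelen2018}.
\citet{kong2020} showed that the optimal mean outcome can then be estimated to
within $\eta\gtrsim d^{-1/4}$ from order $\sqrt d/\eta^2$ observations, and
that this order is necessary; \citet{lee2023} treat non-Gaussian covariates.
If the covariance is well conditioned but otherwise unknown, the exponent of
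$d$ depends on the accuracy and is $1-\Theta\{1/\log(1/\eta)\}$
\citep{kong2018,kong2020}. \citet{lu2026} gives sharp rates for linear
functionals under unknown covariance when $d$ is proportional to the sample
size. None of these results settles the multistage problem. Even when the
covariance of each new measurement given the past is known, its regression on
the past is not. The joint covariance of the history is then unknown but
satisfies nonlinear constraints, so neither the upper bounds for known
covariance nor the lower bounds for unknown covariance apply.

We find the minimax sample size in this model, up to constant factors, for any
fixed number $T$ of stages and all sufficiently small $\eta$. The
contributions are: (i) matching upper and lower bounds which, at a fixed effect
size, have order $d^{\,1-2^{-T}}$; (ii) matching bounds of order
$d^{\,1-1/(2T)}$ when the covariates are Markov; (iii) the sharp trade-off
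between the number of subjects followed and the number whose outcome is
recorded; and (iv) a total variation inequality for dependent Gram matrices,
which supplies the lower bounds. For $T=2$, the least favorable
distributions satisfy the modeling assumptions (AN1)--(AN4) of
\citet{rose2019}. Hence no refinement of their procedure that is valid
uniformly under those assumptions can use fewer than order
$\sqrt d/\eta^2+d^{3/4}/\eta$ subjects.

Section 2 defines the models and the power criterion. Section 3 states the
bounds and the lemmas on which they rest. Section 4 works through a two-stage
example, and Section 5 discusses limitations. All proofs are in the
Supplemental Materials at the end of the paper.

\section{Setup and notation}
A trial enrolls $N$ independent subjects and records for each a trajectory
$(X_1,A_1,\ldots,X_T,A_T)$. Here $X_t\in\R^d$ is measured just before the
treatment $A_t\in\{-1,1\}$ is assigned. An outcome $Y\in\R$, with larger values
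preferred, is recorded for the first $n\le N$ subjects. The usual SMART has
$n=N$; the case $n<N$ covers outcomes that are costly to measure. Unless
stated otherwise, treatments are assigned by independent fair coin flips.

For $a\in\{-1,1\}^T$, let $X_t^*(a)$ and $Y^*(a)$ be the potential covariates
and outcome, and let $X^*(a)\in\R^{Td}$ stack the $X_t^*(a)$. The observed data
are the potential values at the assigned treatments. A regime
$\pmb{\pi}=(\pi_1,\ldots,\pi_T)$ selects the $t$th treatment as a function of
$(X_1,A_1,\ldots,X_t)$. Its value is $V(\pmb{\pi})=\E Y^*(\pmb{\pi})$, and
$\pmb{\pi}^{\mathrm{opt}}$ denotes a regime of largest value.

Fix $K>1$. Let $e_1,\ldots,e_T\sim\mathrm{Normal}(0,I_d)$ and
$\varepsilon\sim\mathrm{Normal}(0,1)$ be independent. We consider the
following assumptions:
\begin{itemize}
\item[(G1)] $X_t^*(a)=\Gamma_{t0}(a)+\sum_{s=1}^{t-1}\Gamma_{ts}(a)X_s^*(a)+e_t$,
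where the vector $\Gamma_{t0}(a)$ and the matrices $\Gamma_{ts}(a)$ are unknown
and depend only on $a_1,\ldots,a_{t-1}$;
\item[(G2)] $Y^*(a)=\beta_0(a)+\sum_{t=1}^T\beta_t(a)^{\T}X_t^*(a)+\sigma(a)\varepsilon$,
where the $\beta_t(a)$ and $\sigma(a)\in\R$ are unknown;
\item[(G3)] $\Cov\{X^*(a)\}\preceq KI$ and $\Var\{Y^*(a)\}\le1$ for every $a$;
\item[(G4)] $\Gamma_{ts}(a)=0$ for $1\le s\le t-2$.
\end{itemize}
We call $e_t$ the innovation at stage $t$. A known nonsingular innovation
covariance reduces to (G1) by a linear change of variables. The
history-dependent model $\PH$ consists of the distributions satisfying
(G1)--(G3), and the Markov model $\PM$ of those satisfying (G1)--(G4). In both,
the outcome may depend on all of the covariates. Throughout,
\[
k=2^T\ \text{ for }\PH,\qquad k=2T\ \text{ for }\PM .
\]

Let $B_0$ be the mean outcome under standard of care, and fix
$\alpha,\gamma>0$ with $\alpha+\gamma<1$. We use a finite-sample version of the
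power criterion of \citet{rose2019}, in which any test is allowed:
\begin{itemize}
\item[(POW)] some test rejects with probability at most $\alpha$ at every
distribution in the model with $\Vopt\le B_0$, and with probability at least
$1-\gamma$ at every distribution in the model with $\Vopt\ge B_0+\eta$.
\end{itemize}

Positive constants $c$ and $C$ depend only on $(T,K,\alpha,\gamma)$ and may
change from line to line. We write $\|\cdot\|$ for the Euclidean norm,
$\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and
$\TV(P,Q)=\sup_B|P(B)-Q(B)|$.

\section{Sample size bounds}
The required number of outcomes is determined by
\[
\Psi=\frac{\sqrt d}{\eta^2}\left(1+\frac dN\right)^{k/2-1}.
\]

\begin{thm}\label{thm:main}
Fix $T\ge1$ and either model, $\PH$ or $\PM$. There are constants $c,C>0$ and
$\eta_0\in(0,1]$, depending only on $(T,K,\alpha,\gamma)$, such that the
following hold for all $d\ge1$, $1\le n\le N$ and $0<\eta\le\eta_0$.
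\begin{itemize}
\item[(a)] If $n\ge C\Psi$, then (POW) holds.
\item[(b)] If (POW) holds, then $n\ge c\Psi$. This remains true if treatments
are assigned by any rule that depends on the data accrued so far and on
external randomization.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:main}
In the setting of Theorem \ref{thm:main} with $N=n$, the smallest sample size
$n^*$ satisfying (POW) obeys
\[
c\left(\frac{\sqrt d}{\eta^2}+\frac{d^{\,1-1/k}}{\eta^{4/k}}\right)
\le n^*\le
C\left(\frac{\sqrt d}{\eta^2}+\frac{d^{\,1-1/k}}{\eta^{4/k}}\right).
\]
\end{cor}

\noindent
Table \ref{tab:rates} lists the second term, which for $T\ge2$ is the larger
one exactly when $\eta>d^{-1/4}$. For $T\ge2$, the theorem also shows that the
one-stage number of outcomes, of order $\sqrt d/\eta^2$, suffices if and only
if the number of subjects followed is at least of order $d$.

\begin{table}[ht]
\caption{The term $d^{\,1-1/k}/\eta^{4/k}$ in Corollary \ref{cor:main}.}
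\label{tab:rates}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l c c c c|}\hline
Model & $T=1$ & $T=2$ & $T=3$ & $T=4$\\ \hline\hline
History-dependent & $d^{1/2}/\eta^2$ & $d^{3/4}/\eta$ & $d^{7/8}/\eta^{1/2}$ & $d^{15/16}/\eta^{1/4}$\\
Markov & $d^{1/2}/\eta^2$ & $d^{3/4}/\eta$ & $d^{5/6}/\eta^{2/3}$ & $d^{7/8}/\eta^{1/2}$\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Moment-based test}
Following \citet{rose2019} and \citet{kong2020}, we first reduce the optimal
value to a number of parameters that does not depend on $d$. Write
\[
Y^*(a)=\mu(a)+\sum_{t=1}^T\theta_t(a)^{\T}e_t+\sigma(a)\varepsilon ,
\]
and let $\Theta_t$ be the $d\times2^T$ matrix with columns $\theta_t(a)$. Given
positive semidefinite $2^T\times2^T$ matrices $\Omega_t$, let
$Z_t\sim\mathrm{Normal}(0,\Omega_t)$ be independent vectors indexed by $a$.
With $\E_t$ denoting expectation given $Z_1,\ldots,Z_t$, define
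\[
\nu\{\mu,(\Omega_t)\}=\E\max_{a_1}\E_1\max_{a_2}\cdots\E_{T-1}\max_{a_T}
\Big\{\mu(a)+\sum_{t=1}^TZ_t(a)\Big\}.
\]

\begin{lem}\label{lem:value}
Assume (G1)--(G2). Then $\Vopt=\nu\{\mu,(\Theta_t^{\T}\Theta_t)\}$. Moreover,
if $\Omega_t=F_t^{\T}F_t$ and $\Omega_t'=F_t'^{\T}F_t'$, where $F_t$ and $F_t'$
have the same size, then $|\nu\{\mu,(\Omega_t)\}-\nu\{\mu',(\Omega_t')\}|$ is
bounded by each of
\[
\|\mu-\mu'\|+\sum_t\|F_t-F_t'\|_F
\qquad\text{and}\qquad
\|\mu-\mu'\|+\sum_t\|\Omega_t-\Omega_t'\|_*^{1/2}.
\]
\end{lem}

The innovations are not observed. However, because their covariance is known,
$\theta_t(a)$ is a polynomial in moments of the observed data. For fixed $a$,
let $\Sigma_{st}=\Cov\{X_s^*(a),X_t^*(a)\}$ and
$\kappa_t=\Cov\{X_t^*(a),Y^*(a)\}$.

\begin{lem}\label{lem:poly}
In either model, $\theta_t(a)$ is a signed sum of products
\begin{equation}\label{eq:chain}
\Sigma_{s_0s_1}\Sigma_{s_1s_2}\cdots\Sigma_{s_{j-1}s_j}\kappa_{s_j},
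\qquad s_0=t,\quad 0\le j\le k/2-1 .
\end{equation}
The signs and index sequences depend only on $t$ and on the choice between
$\PH$ and $\PM$.
\end{lem}

We estimate each product without bias by estimating its factors from different
subjects, a sample-splitting version of the estimators of \citet{kong2018}.
Within a treatment sequence $a$, the difference between two subjects' data,
divided by $\sqrt2$, is a centered normal vector with the same covariance as
one subject's data. Call this a paired difference. For each $a$, form disjoint
batches as follows:
\begin{enumerate}
\item from the first $\lfloor n/2\rfloor$ subjects, two batches of
$n_1=\lfloor n/2^{T+5}\rfloor$ paired differences of covariates and outcomes;
\item from the last $\lfloor N/2\rfloor$ subjects, $k-2$ batches of
$N_1=\lfloor N/(k2^{T+4})\rfloor$ paired differences of covariates.
\end{enumerate}
Let $\mathcal E$ be the event that all of the batches can be filled.

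In (\ref{eq:chain}), replace $\kappa_{s_j}$ by its sample moment in the first
outcome batch, and the $i$th matrix by its sample moment in the $i$th covariate
batch. This gives an estimator $\widehat\Theta_t$. The remaining batches give
an independent copy $\widehat\Theta_t'$. Let $\widehat\Omega_t$ be the positive
semidefinite matrix nearest in Frobenius norm to
$(\widehat\Theta_t^{\T}\widehat\Theta_t'+\widehat\Theta_t'^{\T}\widehat\Theta_t)/2$.
Let $\widehat\mu(a)$ be the mean outcome of those among the first
$\lfloor n/2\rfloor$ subjects who received $a$, and set
$\widehat V=\nu\{\widehat\mu,(\widehat\Omega_t)\}$.

\begin{lem}\label{lem:risk}
In either model, if $n\ge k2^{T+4}$, then $P(\mathcal E^c)\le C/n$ and, on
$\mathcal E$,
\[
\E\big\{|\widehat V-\Vopt|\ \big|\ \text{treatment assignments}\big\}
\le\frac{Cd^{1/4}}{\sqrt n}\left(1+\frac dN\right)^{(k-2)/4}.
\]
\end{lem}

\noindent
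The test in Theorem \ref{thm:main}(a) rejects when $\mathcal E$ occurs and
$\widehat V\ge B_0+\eta/2$.

\subsection{Lower bound}
By Lemma \ref{lem:poly}, $\Theta_t^{\T}\Theta_t$ is a polynomial of degree at
most $k$ in the moments. We show that the degree cannot be reduced, and then
that the degree determines the statistical difficulty.

Consider a centered process of the form (G1), with $r$ covariates per stage
and no treatment effects, and let $R=Tr$. Write the stacked covariates as $Le$,
where $e\sim\mathrm{Normal}(0,I_R)$ stacks the innovations. Let $P_t$ be the
$R\times R$ coordinate projection onto stage $t$, and put $D_t=L^{\T}P_tL$. A
linear function $b^{\T}e$ has variance $b^{\T}b$. If $\kappa_t$ denotes its
covariance with the stage $t$ covariates, then
\[
b^{\T}D_{t_1}\cdots D_{t_j}b
=\kappa_{t_1}^{\T}\Sigma_{t_1t_2}\cdots\Sigma_{t_{j-1}t_j}\kappa_{t_j},
\]
which has degree $j+1$ in the moments. The next result therefore says that the
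variance is not a linear combination of such quantities of degree below $k$.

\begin{lem}\label{lem:degree}
For each $T\ge1$ and $K>1$, and for either model, there is a process of this
form, satisfying (G4) in the Markov case, such that $LL^{\T}\preceq KI$ and
\begin{equation}\label{eq:span}
I_R\notin\operatorname{span}\{D_{t_1}\cdots D_{t_j}:\ 1\le j\le k-2,\
1\le t_1,\ldots,t_j\le T\}.
\end{equation}
\end{lem}

We take $m$ independent copies of this process and apply a separate random
rotation to the covariates at each stage. The covariates then carry information
only through their $T$ Gram matrices. To describe these, let $W_1,\ldots,W_m$
be independent $R\times N$ matrices with independent standard normal entries,
where $m>R$, and let $W_{j,i}$ be the $i$th column of $W_j$. For
$M=\sum_{j=1}^Rb_jb_j^{\T}$ with $\tr M\le1/2$, define
\begin{equation}\label{eq:GU}
G_t=\sum_{j=1}^mW_j^{\T}D_tW_j,\qquad
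U_i=\sum_{j=1}^Rb_j^{\T}W_{j,i}+(1-\tr M)^{1/2}\varepsilon_i,
\end{equation}
where the $\varepsilon_i$ are further independent standard normal variables.
Let $\mathbb Q_M$ be the law of $(G_1,\ldots,G_T,U_1,\ldots,U_n)$. By
(\ref{eq:cf}) below, it depends on the $b_j$ only through $M$.

\begin{lem}\label{lem:tv}
Let $D_1,\ldots,D_T$ be any symmetric $R\times R$ matrices and let $\ell\ge0$
be an integer. Let $M_0$ and $M_1$ be positive semidefinite with trace at most
$1/2$, and suppose that $\Delta=M_1-M_0$ satisfies
\begin{equation}\label{eq:match}
\tr(\Delta D_{t_1}\cdots D_{t_j})=0
\qquad\text{for all }1\le j\le\ell\text{ and all }t_1,\ldots,t_j .
\end{equation}
Put $q=\lfloor(m-R)/(\ell+1)\rfloor$. Assume $q\ge1$ and, if $\ell\ge1$, also
$q\ge8RN$. Then
\[
\TV(\mathbb Q_{M_0},\mathbb Q_{M_1})\le
\|\Delta\|_*\,n\sqrt{\frac2q}\left(\frac{4RN}{q}\right)^{\ell/2}.
\]
\end{lem}

Random rotation with matched moments is an established way to prove lower
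bounds for spectral functionals; see \citet{li2019} and, for an argument that
also differentiates along a moment-preserving path, \citet{yang2026}. Here the
Gram matrices are dependent and the $D_t$ need not commute. Our proof splits a
Wishart matrix into $\ell+1$ independent parts and applies a first-order
identity, of the kind studied by \citet{haff1979}, to each part. Only second
moments are then needed.

\begin{rmrk}\label{rem:rose}
The distributions to which we apply Lemma \ref{lem:tv} have
\[
Y^*(a)=\beta_0+a_1+\cdots+a_{T-1}
+a_T\Big(\sum_t\beta_t^{\T}X_t+\sigma\varepsilon\Big),\qquad\beta_T\ne0,
\]
with covariates unaffected by treatment. The optimal treatment is almost surely
unique at each stage, so the lower bound does not arise from ties. For $T=2$,
the second-stage contrast is a linear function of $X_1$ plus an independent
nondegenerate normal variable. Hence (AN1)--(AN4) of \citet{rose2019} hold,
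with a singular covariance in (AN4), and the outcome variance is at most $4$
under every regime. A sample size based on the outcome variance and $\eta$
alone therefore cannot ensure (POW) for all $d$, whatever the analysis. This
does not contradict their asymptotic results, in which $d$ is fixed.
\end{rmrk}

\section{A two-stage example}
For $T=2$ there is a simple pair of hard distributions. Let
$X_{1,1},X_{1,2},\phi_1,\phi_2$ be independent standard normal variables, and
set
\[
X_{2,1}=X_{1,1}+\phi_1,\qquad X_{2,2}=\phi_2 .
\]
The covariance of these four covariates is bounded by $3I$. For
$0<\rho\le1/2$, consider the two outcomes
\[
\begin{array}{ll}
\text{null:}& Y=A_2\{\rho X_{1,2}+(1-\rho^2)^{1/2}\varepsilon\},\\[3pt]
\text{alternative:}& Y=A_2\{\rho(X_{2,1}-2X_{1,1})+(1-2\rho^2)^{1/2}\varepsilon\}.
\end{array}
\]
The optimal values are $\rho\sqrt{2/\pi}$ and $2\rho/\sqrt\pi$, which differ by
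about $0.33\rho$. In both cases $A_2Y$ has variance one, is uncorrelated with
$X_2$, and has covariance of length $\rho$ with $X_1$. The difference is
whether the direction of $X_1$ that predicts $A_2Y$ also predicts $X_2$. This
is measured by $\|\Sigma_{21}\kappa_1\|^2$, which has degree four.

In the notation of Section 3.2, the two contrasts have
$b=\rho(0,1,0,0)^{\T}$ and $b=\rho(-1,0,1,0)^{\T}$. Both satisfy $D_2b=0$ and
$b^{\T}D_1b=b^{\T}D_1^2b=\rho^2$. Thus (\ref{eq:match}) holds with $\ell=2$,
and $\|\Delta\|_*=3\rho^2$. Append $m-1$ independent copies of the covariates,
so that $d=2m$, and rotate each stage at random. If $N=n$ and
$q=\lfloor(m-4)/3\rfloor\ge32n$, Lemma \ref{lem:tv} shows that the average
power of any test exceeds its level by at most $48\sqrt2\,\rho^2n^2/q^{3/2}$.
This tends to zero when $n=o(d^{3/4})$.

\section{Discussion}
We determined the order of the sample size needed to compare the optimal regime
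with standard of care under Gaussian linear dynamics with known innovation
covariance. At a fixed small effect size it is sublinear in $d$ for every fixed
$T$, but the saving relative to $d$ is only a factor of order $d^{1/k}$. Each
additional stage replaces this factor by its square root when the covariates
may depend on their whole history. The Markov assumption slows this loss
from the third stage on.

The lower bounds apply to every larger model. The upper bounds use normality
and the known innovation covariance, and they say nothing about the quality of
an estimated regime, which is the second criterion of \citet{rose2019}. The
constants, including $\eta_0$, depend on $T$ and $K$ and have not been
optimized, so the results give orders of growth rather than numerical sample
sizes. The exponent for autoregressions of intermediate order remains open.
Lemma \ref{lem:tv} gives a lower bound for such a model from any example
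satisfying the analog of (\ref{eq:span}).

\section*{Supplemental Materials}

\subsection*{Proof of Lemma \ref{lem:value}}
Given $a_1,\ldots,a_{t-1}$, the map from $(e_1,\ldots,e_t)$ to the first $t$
covariate vectors is a bijection. Regimes therefore correspond to rules that
choose $a_t$ as a function of $(e_1,\ldots,e_t)$. The term
$\sigma(a)\varepsilon$ has mean zero under any such rule. Backward induction
gives the stated formula for $\Vopt$, with $Z_t=\Theta_t^{\T}e_t$.

For the first bound, take $Z_t=F_t^{\T}\xi_t$ and $Z_t'=F_t'^{\T}\xi_t$ with
the same standard normal vectors $\xi_t$. Passing the difference through each
maximum and expectation bounds the change in $\nu$ by
\[
\max_a|\mu(a)-\mu'(a)|+\sum_t\E\max_a|Z_t(a)-Z_t'(a)|
\le\|\mu-\mu'\|+\sum_t\|F_t-F_t'\|_F .
\]
For the second, apply the first to the symmetric square roots and use the
inequality $\|\Omega^{1/2}-\Omega'^{1/2}\|_F^2\le\|\Omega-\Omega'\|_*$ for
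positive semidefinite matrices \citep{powers1970}. \qed

\subsection*{Proof of Lemma \ref{lem:poly}}
Let $x=X^*(a)-\E X^*(a)$, with covariance $\Sigma$, and let $J_t$ be the
$d\times Td$ matrix that extracts its $t$th block $x_t$. Write
$e_t=\Lambda_tx$. Then $\theta_t(a)=\Cov\{e_t,Y^*(a)\}=\Lambda_t\kappa$, where
$\kappa$ stacks the $\kappa_s$, and $\Lambda_1=J_1$.

Since $x_t-e_t$ is linear in $e_1,\ldots,e_{t-1}$, it equals
$\sum_{s<t}\E(x_te_s^{\T})e_s$. Hence
\[
\Lambda_t=J_t-\sum_{s<t}J_t\Sigma\Lambda_s^{\T}\Lambda_s ,
\]
and by induction $\Lambda_t$ has degree at most $2^{t-1}-1$ in $\Sigma$. Under
(G4), the identity $\E(x_{t-1}e_{t-1}^{\T})=I$ gives
$\Gamma_{t,t-1}=\E(x_te_{t-1}^{\T})$. Hence
\[
\Lambda_t=J_t-J_t\Sigma\Lambda_{t-1}^{\T}J_{t-1},
\]
which has degree at most $t-1$. In each case the degree is at most $k/2-1$.
Expanding the recursion, with $J_s\Sigma J_t^{\T}=\Sigma_{st}$, gives
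(\ref{eq:chain}). \qed

\subsection*{Proof of Lemma \ref{lem:risk}}
The two groups of subjects are disjoint. In each group, the number who receive
a given $a$ is binomial, with mean at least $cn$ and at least twice the number
required. Chebyshev's inequality gives $P(\mathcal E^c)\le C/n$. Now condition
on assignments for which $\mathcal E$ occurs. The batches are independent,
$n_1\ge cn$ and $N_1\ge cN$. Put
\[
v=n^{-1}(1+d/N)^{k/2-1}.
\]

\emph{Error in $\widehat\Theta_t$.}
Centered jointly normal scalars satisfy $\Var(yy')\le2\Var(y)\Var(y')$. Thus
$\Cov(\widehat\kappa_s)\preceq(2K/n_1)I$; also $\|\kappa_s\|\le\sqrt K$. Suppose
that a random vector $\xi$ is independent of a sample moment
$\widehat\Sigma_{st}$, with $\|\E\xi\|\le C$ and $\Cov(\xi)\preceq wI$. For a
unit vector $u$, conditioning on $\xi$ gives
\[
\Var(u^{\T}\widehat\Sigma_{st}\xi)\le K^2w+\frac{2K^2}{N_1}\E\|\xi\|^2
\le C\left\{\Big(1+\frac dN\Big)w+\frac1N\right\}.
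\]
Apply this at most $k/2-1$ times to each product (\ref{eq:chain}), using
$N\ge n$. The number of products depends only on $T$. It follows that every
column of $\widehat\Theta_t$ and of $\widehat\Theta_t'$ is unbiased, with
covariance at most $CvI$.

\emph{Error in $\widehat V$.}
Let $\Xi=\widehat\Theta_t-\Theta_t$ and $\Xi'=\widehat\Theta_t'-\Theta_t$. Let
$\Pi$ be the orthogonal projection onto the column space of $\Theta_t$, and put
$F_t=\Theta_t+\Pi(\Xi+\Xi')/2$. Since $\Pi$ has rank at most $2^T$,
\[
\E\|F_t-\Theta_t\|_F^2\le Cv .
\]
Since $\Theta_t^{\T}\Pi=\Theta_t^{\T}$, the terms linear in the errors cancel in
\[
\frac{\widehat\Theta_t^{\T}\widehat\Theta_t'+\widehat\Theta_t'^{\T}\widehat\Theta_t}{2}
-F_t^{\T}F_t
=\frac{\Xi^{\T}\Xi'+\Xi'^{\T}\Xi}{2}-(F_t-\Theta_t)^{\T}(F_t-\Theta_t).
\]
By independence, the second moment of an entry of $\Xi^{\T}\Xi'$ is the trace
of a product of two column covariances, and so is at most $Cdv^2$. Projection
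onto the positive semidefinite cone does not increase the Frobenius distance to
$F_t^{\T}F_t$. As these matrices have size $2^T$,
\[
\E\|\widehat\Omega_t-F_t^{\T}F_t\|_*\le C\sqrt d\,v .
\]
Use the second bound of Lemma \ref{lem:value} to pass from $\widehat\Omega_t$
to $F_t^{\T}F_t$, and the first to pass from $F_t$ to $\Theta_t$. Since
$\E\|\widehat\mu-\mu\|^2\le C/n\le Cv$, Jensen's inequality gives
$\E|\widehat V-\Vopt|\le Cd^{1/4}v^{1/2}$. \qed

\subsection*{Proof of Lemma \ref{lem:degree}}
If $T=1$, the span is $\{0\}$ and we take $L=1$. Let $T\ge2$ and write
$\Sigma=LL^{\T}$. We have $I_R=L^{\T}\Sigma^{-1}L$ and
$D_{t_1}\cdots D_{t_j}=L^{\T}P_{t_1}\Sigma P_{t_2}\cdots\Sigma P_{t_j}L$.
Therefore (\ref{eq:span}) is equivalent to
\begin{equation}\label{eq:span2}
\Sigma^{-1}\notin\operatorname{span}
\{P_{t_0}\Sigma P_{t_1}\cdots\Sigma P_{t_l}:\ 0\le l\le k-3\}.
\end{equation}

\paragraph{The history-dependent model.}
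Let $\xi_1,\ldots,\xi_{k-1}$ be centered and jointly normal, with unit
variances, covariance $\delta\in(0,1/2)$ between neighbors, and no other
correlations. Assign $\xi_i$ to stage $t$ if $i$ is an odd multiple of
$2^{t-1}$. This is the elimination order of cyclic reduction
\citep{buzbee1970}; for $T=3$ the stages are $1,2,1,3,1,2,1$.

Deleting the multiples of $2^t$ leaves exactly the variables of stages
$1,\ldots,t$. They fall into mutually independent runs of consecutive indices,
and each run contains one variable of stage $t$. Consequently, the residuals of
the stage $t$ variables after regression on the earlier stages are independent.
Divide each $\xi_i$ by the standard deviation of its residual, and add
independent standard normal coordinates until every stage has $r=2^{T-1}$
coordinates. The resulting process satisfies (G1). Its covariance $\Sigma$
tends to $I$ as $\delta\to0$, so $\Sigma\preceq KI$ for small $\delta$.

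Apart from the added independent coordinates, $\Sigma$ is tridiagonal in the
order $1,\ldots,k-1$, with nonzero off-diagonal entries. By the cofactor
formula, the $(1,k-1)$ entry of $\Sigma^{-1}$ is, up to sign, the product of
the superdiagonal entries divided by the determinant. It is therefore nonzero.
Each $P_t$ is diagonal, so every product in (\ref{eq:span2}) has bandwidth at
most $k-3$, and its $(1,k-1)$ entry is zero. This proves (\ref{eq:span2}).

\paragraph{The Markov model.}
We first treat the transition matrices as formal symbols. Let $\mathbb F_t$ be
the real algebra of polynomials in noncommuting letters
$g_2,g_2^*,\ldots,g_t,g_t^*$, with $\mathbb F_1=\R$. Define $S_{11}=1$ and, for
$s<t$,
\[
S_{ts}=g_tS_{t-1,s},\qquad S_{st}=S_{s,t-1}g_t^*,\qquad
S_{tt}=1+g_tS_{t-1,t-1}g_t^* .
\]
Substituting $\Gamma_{t,t-1}$ for $g_t$ and its transpose for $g_t^*$ turns
$S_{st}$ into $\Sigma_{st}$. It turns $f=1+g_T^*g_T$ into the $(T-1,T-1)$ block
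of $\Sigma^{-1}$.

A \emph{$t$-loop of length $l\ge1$} is a product
$S_{ts_1}S_{s_1s_2}\cdots S_{s_{l-1}t}$ of $l$ factors with all indices at most
$t$. Let $\mathcal U_t(i,j)$ be the span of the $t$-loops with lengths from $i$
to $j$; it is $\{0\}$ if $i>j$.

\emph{Step 1: for every $t\le T$,}
\begin{equation}\label{eq:loops}
1\notin\mathcal U_t(1,t-1)\qquad\text{and}\qquad S_{tt}\notin\mathcal U_t(2,t).
\end{equation}
This is clear for $t=1$. Suppose it holds for $t-1$. Choose a linear functional
$\lambda$ on $\mathbb F_{t-1}$ that vanishes on $\mathcal U_{t-1}(2,t-1)$ and
has $\lambda(S_{t-1,t-1})=1$. As $x$ ranges over the monomials of
$\mathbb F_{t-1}$, the elements $g_txg_t^*$ freely generate a subalgebra,
because a product of them can be parsed in only one way. There is therefore a
unital homomorphism $\chi$ from this subalgebra to $\R[y]$ with
\[
\chi(g_txg_t^*)=(y-1)\lambda(x),\qquad x\in\mathbb F_{t-1}.
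\]
In particular, $\chi(S_{tt})=y$.

Cut a $t$-loop at each occurrence of the index $t$. Each piece is either
$S_{tt}$ or an excursion of some length $l'\ge2$. An excursion equals
$g_txg_t^*$ for a $(t-1)$-loop $x$ of the same length, so $\chi$ maps it to
zero if $l'\le t-1$. Thus a $t$-loop of length $l\le t$ is mapped to $y^l$ or
to zero, unless it is a single excursion of length $t$, which is mapped to a
multiple of $y-1$. Now (\ref{eq:loops}) follows from
\[
1\notin\operatorname{span}\{y,\ldots,y^{t-1}\},\qquad
y\notin\operatorname{span}\{y-1,y^2,\ldots,y^t\}.
\]

\emph{Step 2: $f$ is not a combination of short products.}
Let $\mathcal V$ be the span of $1$ and the products
$S_{T-1,s_1}\cdots S_{s_{l-1},T-1}$ with $1\le l\le2T-3$ factors and indices at
most $T$. By Step 1, there is a linear functional $\lambda'$ on
$\mathbb F_{T-1}$ that vanishes on $\mathcal U_{T-1}(1,T-2)$ and has
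$\lambda'(1)=1$. Define a linear functional $\omega$ on $\mathbb F_T$ by
\[
\omega(xg_T^*g_Tx')=\lambda'(x)\lambda'(x')
\]
for monomials $x,x'\in\mathbb F_{T-1}$, and by $\omega=0$ on all other
monomials. Then $\omega(1)=0$ and $\omega(f)=1$.

Consider one of the products spanning $\mathcal V$. If its index sequence never
visits $T$, its monomials contain neither $g_T$ nor $g_T^*$. If the sequence
has two or more separate runs of $T$'s, its monomials contain at least four
such letters. In both cases $\omega$ vanishes on it. If there is exactly one
run, the product is $xg_T^*S_{TT}^jg_Tx'$, where $j\ge0$ and $x,x'$ are
$(T-1)$-loops of total length at most $2T-3$. Only the constant term $1$ of
$S_{TT}^j$ contributes, so $\omega$ takes the value $\lambda'(x)\lambda'(x')$.
This is zero, since one of the two loops has length at most $T-2$. Hence
$f\notin\mathcal V$.

\emph{Step 3: substitution of matrices.}
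Let $p$ bound the degrees of $f$ and of all elements of $\mathcal V$, and let
$\delta>0$. For each monomial $u=u_1\cdots u_j$ with $0\le j\le p$, define
$(j+1)\times(j+1)$ matrices $\Gamma_t^{(u)}$ as follows. The $(i,i+1)$ entry is
$\delta$ if $u_i=g_t$, the $(i+1,i)$ entry is $\delta$ if $u_i=g_t^*$, and all
other entries are zero. When a monomial of degree at most $j$ is evaluated at
these matrices and their transposes, its $(1,j+1)$ entry is $\delta^j$ if the
monomial is $u$, and zero otherwise. A nonzero polynomial therefore has a
nonzero value when $u$ is one of its monomials of highest degree.

Let $\Gamma_{t,t-1}$ be the direct sum of the $\Gamma_t^{(u)}$ over all these
$u$. Evaluation is then injective on polynomials of degree at most $p$. By Step
2, the $(T-1,T-1)$ block of $\Sigma^{-1}$ is outside the span of the
corresponding blocks of the products in (\ref{eq:span2}), where $k-3=2T-3$.
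Finally, $\Sigma\preceq KI$ for small $\delta$. \qed

\subsection*{Proof of Lemma \ref{lem:tv}}
\emph{Step 1: the characteristic function.}
Let $p=RN$, and let $w_j\in\R^p$ stack the rows of $W_j$. We regard vectors in
$\R^n$ as vectors in $\R^N$ by appending zeros. For $s\in\R^n$ and real
symmetric $N\times N$ matrices $\Phi_1,\ldots,\Phi_T$, put
\[
\Phi=\sum_tD_t\otimes\Phi_t,\qquad z=2\im\Phi,\qquad Q=(I-z)^{-1}-I .
\]
The inverse exists because $\Phi$ is real and symmetric. We have
$\sum_t\tr(\Phi_tG_t)=\sum_jw_j^{\T}\Phi w_j$ and
$b_j^{\T}W_js=(b_j\otimes s)^{\T}w_j$. For $w\sim\mathrm{Normal}(0,I_p)$ and
$x\in\R^p$,
\begin{equation}\label{eq:gauss}
\E\exp(\im x^{\T}w+\im w^{\T}\Phi w)=\psi\exp\{-x^{\T}(I+Q)x/2\},
\qquad\psi=\E\exp(\im w^{\T}\Phi w).
\end{equation}
Writing $\zeta=s^{\T}U+\sum_t\tr(\Phi_tG_t)$, we obtain
\begin{equation}\label{eq:cf}
\E e^{\im\zeta}
=\psi^m\exp\Big[-\tfrac12\|s\|^2-\tfrac12\tr\{(M\otimes ss^{\T})Q\}\Big].
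\end{equation}

Let $\varphi_u$ denote (\ref{eq:cf}) at $M_u=M_0+u\Delta$, for $0\le u\le1$.
For $1\le j\le\ell$, condition (\ref{eq:match}) gives
\[
\tr\{(\Delta\otimes ss^{\T})z^j\}
=(2\im)^j\sum_{t_1,\ldots,t_j}\tr(\Delta D_{t_1}\cdots D_{t_j})\,
s^{\T}\Phi_{t_1}\cdots\Phi_{t_j}s=0 .
\]
Since $Q=z+\cdots+z^\ell+Qz^\ell$, it follows that
\begin{equation}\label{eq:deriv}
\frac{\partial\varphi_u}{\partial u}
=-\tfrac12\tr\{(\Delta\otimes ss^{\T})Qz^\ell\}\,\varphi_u .
\end{equation}

\emph{Step 2: a representation of the derivative.}
We produce each factor in (\ref{eq:deriv}) from an independent source of
randomness. The vectors $w_{R+1},\ldots,w_m$ do not enter $U$. Choose $\ell+1$
disjoint groups of $q$ of them, and let $H_0,\ldots,H_\ell$ be the sums of
$w_jw_j^{\T}$ over these groups. These are independent
$\mathrm{Wishart}_p(q,I)$ matrices, and $H_j$ enters $\zeta$ only through the
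additive term $\tr(\Phi H_j)$. Define
\[
F_0=H_0/q-I,\qquad F_j=I-(q-p-1)H_j^{-1}\quad(1\le j\le\ell).
\]
We claim that
\begin{equation}\label{eq:wishart}
\E\{F_0e^{\im\tr(\Phi H_0)}\}=\psi^qQ,\qquad
\E\{F_je^{\im\tr(\Phi H_j)}\}=\psi^qz\quad(1\le j\le\ell).
\end{equation}
Differentiating (\ref{eq:gauss}) twice at $x=0$ gives
$\E\{ww^{\T}\exp(\im w^{\T}\Phi w)\}=\psi(I+Q)$, which proves the first
identity. For the second, let $B$ be real and symmetric with $B\prec I/2$.
Tilting the law of $H_j$ by $e^{\tr(BH_j)}$ gives the
$\mathrm{Wishart}_p\{q,(I-2B)^{-1}\}$ law, under which the inverse has mean
$(I-2B)/(q-p-1)$. Therefore
$\E\{F_je^{\tr(BH_j)}\}=2B\,\E e^{\tr(BH_j)}$. Both sides are analytic on the
complex symmetric matrices with $\operatorname{Re}B\prec I/2$, so the identity
holds at $B=\im\Phi$.

Next write the noise vector in $U$ as
$(\varepsilon'+\varepsilon'')/2+(1/2-\tr M_u)^{1/2}\varepsilon'''$, with three
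independent $\mathrm{Normal}(0,I_n)$ vectors. Then
\begin{equation}\label{eq:noise}
\E\{\varepsilon'\varepsilon''^{\T}e^{\im s^{\T}(\varepsilon'+\varepsilon'')/2}\}
=-\tfrac14ss^{\T}\,\E e^{\im s^{\T}(\varepsilon'+\varepsilon'')/2}.
\end{equation}
Define the real random variable
\[
\mathcal S=2\tr\{(\Delta\otimes\varepsilon'\varepsilon''^{\T})F_0F_1\cdots F_\ell\},
\]
which does not depend on $u$, $s$ or the $\Phi_t$. By independence and
(\ref{eq:deriv})--(\ref{eq:noise}), the expectation of
$\mathcal Se^{\im\zeta}$ under $M_u$ equals $\partial\varphi_u/\partial u$. A
finite signed measure is determined by its Fourier transform. Hence, for every
Borel set $\mathcal B$,
\[
\mathbb Q_{M_1}(\mathcal B)-\mathbb Q_{M_0}(\mathcal B)
=\int_0^1\E_{M_u}\{\mathcal S\,1_{(G_1,\ldots,G_T,U)\in\mathcal B}\}\,du .
\]
Applying this to $\mathcal B$ and its complement gives
$\TV(\mathbb Q_{M_0},\mathbb Q_{M_1})\le\E|\mathcal S|/2$.

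\emph{Step 3: the second moment.}
For fixed $x,y\in\R^p$,
\[
\E(x^{\T}F_0y)^2=\frac{\|x\|^2\|y\|^2+(x^{\T}y)^2}{q}\le\frac2q\|x\|^2\|y\|^2 .
\]
For $H\sim\mathrm{Wishart}_p(q,I)$ with $q>p+3$, the inverse moments are
\citep{vonrosen1988}
\[
\E H^{-1}=\frac{I}{q-p-1},\qquad
\E H^{-2}=\frac{(q-1)I}{(q-p)(q-p-1)(q-p-3)} .
\]
For $1\le j\le\ell$, this and $q\ge8p$ give $\E F_j^2=vI$, where
\[
v=\frac{(q-1)(q-p-1)}{(q-p)(q-p-3)}-1\le\frac{p+1}{q-p-3}\le\frac{4p}{q}.
\]
Taking expectations over $F_0,F_1,\ldots,F_\ell$ in turn,
\[
\E(x^{\T}F_0F_1\cdots F_\ell y)^2
\le\frac2q\Big(\frac{4p}q\Big)^{\ell}\|x\|^2\|y\|^2 .
\]
Let $\Delta=\sum_i\lambda_ih_ih_i^{\T}$ be a spectral decomposition. Then
\[
\mathcal S=2\sum_i\lambda_i
(h_i\otimes\varepsilon'')^{\T}F_0\cdots F_\ell(h_i\otimes\varepsilon').
\]
Since $\E\|\varepsilon'\|^2\|\varepsilon''\|^2=n^2$, Minkowski's inequality gives
$(\E\mathcal S^2)^{1/2}\le2\|\Delta\|_*n(2/q)^{1/2}(4p/q)^{\ell/2}$. \qed

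\subsection*{Proof of Theorem \ref{thm:main}}
\paragraph{Part (a).}
The bound in Lemma \ref{lem:risk} equals $C\eta(\Psi/n)^{1/2}$. By Markov's
inequality, both error probabilities of the test in Section 3.1 are at most
$C/n+C(\Psi/n)^{1/2}$. Since $\Psi\ge1$, this is at most $\min(\alpha,\gamma)$
once $n/\Psi$ exceeds a constant.

\paragraph{Part (b).}
\emph{Step 1: the two hypotheses.}
Take the process in Lemma \ref{lem:degree}. Let $\Delta_0$ be the component of
$I_R$ orthogonal, in the Frobenius inner product, to the span in
(\ref{eq:span}), rescaled to have operator norm one. The span is closed under
transposition, so $\Delta_0$ is symmetric. It has positive trace and satisfies
(\ref{eq:match}) with $\ell=k-2$. Put
\[
c_0=\sqrt{2/\pi}\,\{(2R+\tr\Delta_0)^{1/2}-(2R)^{1/2}\},\qquad
\eta_0=\min\{1,c_0/\sqrt{6R}\}.
\]
For $\eta\le\eta_0$, let $\rho=\eta/c_0$, $M_0=2\rho^2I$ and
$M_1=\rho^2(2I+\Delta_0)$. Both matrices are positive definite with trace at
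most $1/2$, and $\|M_1-M_0\|_*\le C\eta^2$.

Let $m=\lfloor d/r\rfloor$. Choose constants $d_0$ and $c_1\in(0,1]$ such that
$\lfloor(m-R)/(k-1)\rfloor\ge c_1d\ge1$ whenever $d\ge d_0$, and suppose first
that $d\ge d_0$. Fix orthogonal $rm\times rm$ matrices $O_1,\ldots,O_T$. To
form $X_t$ for subject $i$, stack the stage $t$ blocks of
$LW_{1,i},\ldots,LW_{m,i}$, multiply by $O_t$, and append $d-rm$ independent
standard normal coordinates. With $U_i$ as in (\ref{eq:GU}), set
\[
Y_i^*(a)=\beta_0+a_1+\cdots+a_{T-1}+a_TU_i .
\]
Stagewise rotation preserves (G1), the covariance bound and, where it applies,
(G4). Because $L$ is invertible, $\sum_jb_j^{\T}W_{j,i}$ is a linear function
of the covariates. It is centered normal with variance $\tr M$, and
$\Var(U_i)=1$. So (G2) and (G3) hold, and
\[
\Vopt=\beta_0+T-1+(2\tr M/\pi)^{1/2}.
\]
Choose $\beta_0$ so that this equals $B_0$ for $M=M_0$. It then equals
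$B_0+\eta$ for $M=M_1$, whatever the rotations. The coefficient of $X_T$ has
squared norm $\tr(P_TM)>0$, as stated in Remark \ref{rem:rose}.

\emph{Step 2: reduction to Gram matrices.}
Draw the $O_t$ independently from Haar measure, using the same rotations for all
subjects. The $N\times rm$ matrix of unrotated stage $t$ covariates has row Gram
matrix $G_t$. Two matrices of the same size with the same row Gram matrix differ
by right multiplication by an orthogonal matrix. Hence, given the $W_j$ and
$U$, the law of the rotated covariates depends only on $G_1,\ldots,G_T$.

Under any assignment rule, the trial data can be generated from the covariates
and $U_1,\ldots,U_n$ by a mechanism that does not depend on $M$. The total
variation distance between the two mixture laws of the trial data is therefore
at most $\TV(\mathbb Q_{M_0},\mathbb Q_{M_1})$. Thus (POW) implies
\[
1-\alpha-\gamma\le\TV(\mathbb Q_{M_0},\mathbb Q_{M_1}).
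\]

\emph{Step 3: conclusion.}
If $c_1d\ge8RN$, apply Lemma \ref{lem:tv} with $\ell=k-2$ to obtain
\[
1-\alpha-\gamma\le\frac{C\eta^2n}{\sqrt d}\Big(\frac Nd\Big)^{k/2-1}.
\]
In this case $1+d/N\le2d/N$, so $n\ge c\Psi$. If $c_1d<8RN$, apply the lemma
with $\ell=0$ to obtain $n\ge c\sqrt d/\eta^2$. In this case $1+d/N$ is bounded
by a constant, so again $n\ge c\Psi$.

Finally, if $d<d_0$, then $\Psi\le C/\eta^2$. Take independent standard normal
covariates and compare $Y^*(a)=B_0+\varepsilon$ with
$Y^*(a)=B_0+\eta+\varepsilon$. By Pinsker's inequality, the total variation
distance under any assignment rule is at most $\eta\sqrt n/2$. Hence
$n\ge c/\eta^2$, which gives $n\ge c\Psi$ after decreasing $c$. \qed

\subsection*{Proof of Corollary \ref{cor:main}}
When $N=n$, the ratio $\Psi/n$ is within constant factors of
\[
\frac{\sqrt d}{\eta^2n}+\left(\frac{d^{\,1-1/k}}{\eta^{4/k}n}\right)^{k/2}.
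\]
Both inequalities now follow from Theorem \ref{thm:main}. \qed

\end{document}
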